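# Additive network effects in dimension reduction for covariates in network data

Claude

*Autonomous unpublished manuscript*

## Summary

Network-supervised dimension reduction looks for a few linear combinations of $p$ covariates that account for the edges among $n$ nodes. Zhao et al. (2022) proved the rate $(pm^2/n)^{1/2}$, where the network effect $m$ measures dependence between nodes. Known concentration methods for dependent variables lead to $(pm/n)^{1/2}$. We show that, for independent and identically distributed nodal covariates, the same estimator has rate $\{(p+m)/n\}^{1/2}$. This follows from a general bound that also sharpens the earlier theorem under its own hypotheses. When edge probabilities are at most $\rho$ and the eigengap is at least $\gamma\rho$, the minimax risk for the leading direction is shown to be of order

$$
\min\Big\{1,\ \frac1\gamma\Big(\frac{p+m}{n}+\frac{p}{n^2\rho}\Big)^{1/2}\Big\},
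$$

with no logarithmic loss at any level of sparsity. Finally, if the covariates are Gaussian and affect the network only through the target projection, we obtain a bound that allows arbitrary dependence among the edges.

*Some key words:* Dimension reduction; Generalized graphon model; Minimax rate; Network effect; Sparse network.

## 1. Introduction

Networks are often recorded together with covariates, and one would like to know which combinations of the covariates are related to the presence of edges. Let $W=(w_{ij})$ be the adjacency matrix of a directed or undirected network on $n\ge2$ nodes. Let $s_{ij}$ be a decreasing function of $w_{ij}$, such as $1-w_{ij}$, and let $X_{ij}\in\mathbb R^p$ be the covariate of the pair $(i,j)$. Typically $X_{ij}=X_i-X_j$ for nodal covariates $X_i$. Zhao et al. (2022) introduced network-supervised dimension reduction, which estimates the relevant combinations by an eigendecomposition based on

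$$
\hat G=\frac1{n(n-1)}\sum_{i\ne j}s_{ij}X_{ij}X_{ij}^T .
$$

Their main theorem allows nodes to share latent variables. It states that

$$
\|\hat G-G_0\|=O_p\{\delta_n+(pm_{\rm net}^2/n)^{1/2}\}, \tag{1}
$$

where $G_0$ is the population matrix, $\delta_n=\|E(\hat G)-G_0\|$, and the network effect $m_{\rm net}$ is a chromatic number. Eigenvalues and eigenvectors converge at the same rate. They also show that $m_{\rm net}$ can be replaced by a multiple of $d_{\max}\log n$ if each node shares latent variables with at most $d_{\max}<n^{1/2}$ nodes.

The method has since been extended to nonlinear reductions (Wang, Zheng & Zhao, to appear) and used to embed nodes when learning graphical models (B. Zhao et al., 2024). The closest results on rates come from work on graph-dependent variables, surveyed by Zhang & Amini (2022). Janson (2004) bounded sums of such variables through the fractional chromatic number, and Wang et al. (2017) refined his bounds using fractional matchings. These results replace $n$ by an effective sample size, which is of order $n/m$ when the nodes form dependent blocks of size $m$. With a covering argument they give the rate $(pm/n)^{1/2}$. Removing the square in (1) is therefore a consequence of known methods, and we do not claim it as new.

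Our first contribution is to replace the product $pm$ by the sum $p+m$. Theorem 1 shows that the dimension is multiplied only by the dependence that remains after conditioning on shared latent variables. For example, take independent and identically distributed nodal covariates and blocks of size $m$, with $p=m=n^{2/3}$. Then (1) gives $n^{1/2}$, the effective sample size gives $n^{1/6}$, and Theorem 1 gives $n^{-1/6}$.

Our second contribution, in Theorems 2 and 3, is the minimax rate for estimating the leading direction, including in networks with bounded or vanishing average degree. The third, Theorem 4, removes the network effect under a Gaussian index model. All proofs are in the Supplementary Material below.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $\mathbf e_1,\ldots,\mathbf e_p$, and $P_B$ is the orthogonal projection onto the column space of $B$. Positive absolute constants are denoted by $c$ and $C$, and constants depending only on $\kappa$ by $C_\kappa$; their values may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$.

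## 2. Network-supervised dimension reduction

### 2.1. Notation and background

Let $\mathcal D$ be the set of ordered pairs of distinct nodes, and let $D=n(n-1)$. The letter $t$ always denotes a pair $(i,j)\in\mathcal D$. Put $Z_t=s_tX_tX_t^T$ and $G_{0n}=E(\hat G)$. For a nonrandom symmetric matrix $G_0$, put $\delta_n=\|G_{0n}-G_0\|$.

Fix $1\le r<p$. For symmetric $T$ and positive-definite $A$, let $\phi_1(T,A)\ge\cdots\ge\phi_p(T,A)$ be the eigenvalues of $A^{-1/2}TA^{-1/2}$, and let $\Psi$ contain its first $r$ eigenvectors. Define

$$
P(T,A)=P_{A^{-1/2}\Psi},\qquad {\rm gap}(T,A)=\phi_r(T,A)-\phi_{r+1}(T,A).
$$

If $A$ is not positive definite, $P(T,A)$ is any projection of rank $r$. The estimator of Zhao et al. (2022) is $P(\hat G,A)$, or $P(\hat G,\hat A)$ if $A$ is estimated. Its range is spanned by a maximizer of ${\rm tr}(B^T\hat GB)$ subject to $B^TAB=I_r$.

### 2.2. Connections to other methods

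When $X_{ij}=X_i-X_j$ and edges join nodes with similar responses, the method is closely related to contour regression (Li et al., 2005). In a sparse network, the sum over edges resembles an incomplete $U$-statistic (Blom, 1976; Chen & Kato, 2019), whose variance has one component from sampling nodes and another from sampling pairs. Shared latent variables add a further level of sampling, as tasks do in multitask learning (Maurer et al., 2016). Our analysis separates these three sources of error.

### 2.3. Application to sparse networks

Suppose that $s_t=1-w_t$, and take

$$
\hat A=D^{-1}\sum_tX_tX_t^T,\qquad A=E(\hat A). \tag{2}
$$

For $X_{ij}=X_i-X_j$, the matrix $\hat A$ is twice the sample covariance matrix, so (2) gives the estimator recommended by Zhao et al. (2022). Let $\hat R=D^{-1}\sum_tw_tX_tX_t^T$ and $R=E(\hat R)$. Since $\hat G=\hat A-\hat R$, for every $\rho>0$ we have

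$$
P(\hat G,\hat A)=P(-\hat R/\rho,\hat A),\qquad P(G_{0n},A)=P(-R/\rho,A). \tag{3}
$$

If the conditional edge probabilities are at most $\rho$, all the $\phi_k(G_{0n},A)$ lie in $[1-\rho,1]$. The eigengap is then at most $\rho$, and dividing (1) by it gives no information once $\rho\le n^{-1/2}$. We shall use (3) and bound the relative error $\|\hat R-R\|/\rho$.

We also use a trimmed estimator, borrowing the removal of high-degree nodes from the spectral theory of sparse graphs (Feige & Ofek, 2005; Le et al., 2017). Define

$$
n_\rho=\Big(\frac1n+\frac1{n^2\rho}\Big)^{-1},\qquad \tau=14(1+n\rho)+\log(n_\rho/p).
$$

Call a node heavy if it belongs to more than $\tau$ ordered pairs with $w_t>0$. Set $\tilde w_t=0$ if $t$ contains a heavy node, and $\tilde w_t=w_t$ otherwise. Let $\tilde R=D^{-1}\sum_t\tilde w_tX_tX_t^T$ and $\tilde G=\hat A-\tilde R$.

## 3. Asymptotics

We first recall the generalized graphon model of Zhao et al. (2022). It has independent latent variables $\Xi=(\xi_1,\ldots,\xi_n)$ and $\zeta_1,\ldots,\zeta_n$, and a system $\mathcal N=(N_1,\ldots,N_n)$ of subsets of $\{1,\ldots,n\}$. Given the latent variables and covariates, the edges are independent, subject to symmetry in the undirected case, and $w_{ij}$ is Bernoulli with mean

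$$
\theta_{ij}=f_{ij}(\Xi_{N_i},\zeta_i,\Xi_{N_j},\zeta_j,X_{ij}). \tag{4}
$$

The functions $f_{ij}$ are arbitrary.

A matching is a subset of $\mathcal D$ in which no two pairs share a node. It is $\mathcal N$-separated if the sets $N_i\cup N_j$ belonging to its pairs are disjoint. Let $m(\mathcal N)$ be the least integer such that every matching can be partitioned into at most $m(\mathcal N)$ separated matchings. The network effect in (1) is $m_{\rm net}=m(\mathcal N)$.

Let $d_i$ count the nodes $j$ with $j=i$ or $N_j\cap N_i\ne\emptyset$, and define

$$
d_{\max}=\max_i d_i,\qquad \bar d=n^{-1}\sum_i d_i,\qquad m_{\rm av}=\min(m_{\rm net},\bar d).
$$

Greedy colouring shows that $m_{\rm net}\le2d_{\max}-1$. Our assumption distinguishes two levels of dependence.

**Assumption 1.** There are a $\sigma$-field $\mathcal F$ and a second system $\mathcal N'$, with $N_i'\subset N_i$, such that:

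(i) on every $\mathcal N'$-separated matching, the $(s_t,X_t)$ are conditionally independent given $\mathcal F$;

(ii) on every $\mathcal N$-separated matching, the conditional laws of the $(s_t,X_t)$ given $\mathcal F$ are independent random measures;

(iii) almost surely, $|s_t|\le c_0$ and $E[\exp\{(v^TX_t)^2/K^2\}\mid\mathcal F]\le2$ for all $t$ and all unit vectors $v$.

Write $m_{\rm cov}=m(\mathcal N')$, so that $1\le m_{\rm cov}\le m_{\rm net}$.

We also need a measure of the heterogeneity of the covariates. Let $L\ge1$ be such that some probability measure $Q$ on $\mathbb R^p$ satisfies

$$
\sup_{\|v\|=1}\int(v^Tx)^4\,dQ\le2K^4,\qquad E\{(X_t^TFX_t)^2\mid\mathcal F\}\le L\int(x^TFx)^2\,dQ \tag{5}
$$

almost surely, for all $t$ and all symmetric $F$. The value $L=\infty$ is always permitted, so (5) is not a further assumption. Set $\ell=\min(L,1+\log p)$.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

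*(i) The hypotheses of Theorem 1 of Zhao et al. (2022) hold. One may take $m_{\rm cov}=m_{\rm net}$.*

*(ii) Model (4) holds, $s_t$ is a bounded function of $w_t$, and $X_{ij}=\psi(X_i,X_j)$ is sub-Gaussian. The $(X_i,\zeta_i)$ are independent and identically distributed, and independent of $\Xi$. One may take $m_{\rm cov}=L=1$.*

*(iii) Model (4) holds, $s_t$ is a bounded function of $w_t$, and $X_{ij}=X_i-X_j$ with $X_i=\mu_i+\epsilon_i$. Here $\mu_i$ is a function of $(\Xi_{N_i},\zeta_i)$ with bounded norm, and the $\epsilon_i$ are independent and identically distributed sub-Gaussian vectors, independent of the latent variables. One may take $m_{\rm cov}=1$ and $L=15$.*

Case (iii) includes covariates with community-specific means, with any number of communities and with dependent labels.

Let $\lambda_k,v_k$ and $\hat\lambda_k,\hat v_k$ be the ordered eigenvalues and unit eigenvectors of $G_0$ and $\hat G$.

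**Theorem 1.** *Suppose that Assumption 1 holds, and let*

$$
\varepsilon_n=c_0K^2\Big\{\Big(\frac{p\,m_{\rm cov}+\ell\,m_{\rm av}}n\Big)^{1/2}+\frac{p\,m_{\rm cov}}n\Big\}.
$$

*(i) We have $E\|\hat G-G_0\|\le\delta_n+C\varepsilon_n$.*

*(ii) The same bound holds for $E\max_k|\hat\lambda_k-\lambda_k|$. If $g_k=\min_{l\ne k}|\lambda_l-\lambda_k|>0$, then $E\min_\pm\|\hat v_k\pm v_k\|\le C(\delta_n+\varepsilon_n)/g_k$.*

*(iii) Let $A$ be any symmetric matrix with eigenvalues in $[\kappa^{-1},\kappa]$ and ${\rm gap}(G_0,A)>0$. For any symmetric estimator $\hat A$,*

$$
E\|P(\hat G,\hat A)-P(G_0,A)\|\le C_\kappa\frac{\delta_n+\varepsilon_n+\|G_0\|\,E\|\hat A-A\|}{{\rm gap}(G_0,A)} .
$$

Since $\ell\le p$, Proposition 1(i) shows that Theorem 1 reduces the stochastic term in (1) by a factor of order at least $m_{\rm net}^{1/2}$ whenever that term is bounded. In cases (ii) and (iii) of the proposition, with $p\le n$ and bounded $c_0$ and $K$, it gives

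$$
\|\hat G-G_0\|=O_p\Big[\delta_n+\Big\{\frac{p+\min(m_{\rm net},\bar d)}n\Big\}^{1/2}\Big].
$$

Thus $p=o(n)$ and $\bar d=o(n)$ suffice for the stochastic term to vanish. Dependence does not change the rate as long as $\bar d=O(p)$. No condition on $d_{\max}$ is needed.

The sum arises because $\hat G-E(\hat G\mid\mathcal F)$ is unaffected by the shared latent variables, while $E(\hat G\mid\mathcal F)-G_{0n}$ can be bounded without covering the unit sphere. Under (5), the latter matrix is a bounded linear image of an average in a Hilbert space, and the variance of that average does not involve $p$.

We next consider sparse networks.

**Assumption 2.** We have $s_t=1-w_t$ and $w_t=\chi_tu_t$, where $u_t\in[0,1]$ and the $(u_t,X_t)$ satisfy Assumption 1. The $\chi_t$ are Bernoulli with mean $\rho\in(0,1]$. The couples $(\chi_{ij},\chi_{ji})$, $i<j$, are mutually independent, and are jointly independent of $\mathcal F$ and all the $(u_t,X_t)$.

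In cases (ii) and (iii) of Proposition 1, this only requires $\theta_{ij}\le\rho$. Indeed, generating $u_{ij}$ from (4) with $f_{ij}/\rho$ in place of $f_{ij}$ gives the correct joint law of network and covariates.

**Theorem 2.** *Suppose that Assumption 2 holds with $K^2\le\kappa$. Let $\hat A$ and $A$ be given by (2), with the eigenvalues of $A$ in $[\kappa^{-1},\kappa]$. Assume that ${\rm gap}(G_{0n},A)\ge\gamma\rho>0$ and $q=p\,m_{\rm cov}\le n_\rho$.*

*(i) The original estimator satisfies*

$$
E\|P(\hat G,\hat A)-P(G_{0n},A)\|\le\frac{C_\kappa}\gamma\Big\{\Big(\frac{q+\ell m_{\rm av}}n+\frac q{n^2\rho}\Big)^{1/2}+\frac{q\log n_\rho}{n^2\rho}\Big\}.
$$

*(ii) If $m_{\rm cov}=1$, the trimmed estimator satisfies*

$$
E\|P(\tilde G,\hat A)-P(G_{0n},A)\|\le\frac{C_\kappa}\gamma\Big(\frac{p+\ell m_{\rm av}}n+\frac p{n^2\rho}\Big)^{1/2}.
$$

The last term in (i) is absorbed by the first if $n\rho\ge\log n$ or $q(\log n_\rho)^2\le n_\rho$. Trimming, which uses the value of $\rho$, is needed only outside these ranges. Neither estimator uses the sets $N_i$.

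To show that the rate is optimal, take $r=1$, $s_t=1-w_t$ and $A$ as in (2). Let $\mathcal P$ be the class of undirected models (4) such that $X_{ij}=X_i-X_j$, the $X_i$ are independent $N(0,I_p)$ vectors independent of all latent variables, and

$$
d_{\max}\le m,\qquad \theta_{ij}\le\rho,\qquad {\rm gap}(G_{0n},A)\ge\gamma\rho .
$$

Define $\mathcal P'$ in the same way, except that the nodes form blocks of size at most $m$, the set $N_i$ consists of the block label of $i$, and the members of a block share one covariate vector. Write

$$
\mathcal R(\mathcal P)=\inf_{\hat P}\sup_{\mathcal P}E\|\hat P-P(G_{0n},A)\|,
$$

where the infimum is over all estimators based on $W$ and $X_1,\ldots,X_n$.

**Theorem 3.** *Let $p\ge2$, $1\le m\le n$, $0<\rho\le1$ and $0<\gamma\le1/11$.*

*(i) We have*

$$
\mathcal R(\mathcal P)\asymp\min\Big\{1,\ \frac1\gamma\Big(\frac{p+m}n+\frac p{n^2\rho}\Big)^{1/2}\Big\}.
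$$

*(ii) If $m\le n/2$ and $n\rho\ge\log n$, then $\mathcal R(\mathcal P')\asymp\min\{1,\gamma^{-1}(pm/n)^{1/2}\}$.*

*The lower bounds remain valid if the sets $N_i$ are known.*

For fixed $\gamma$, uniformly consistent estimation over $\mathcal P$ is therefore possible if and only if $p+m=o(n)$ and $p=o(n^2\rho)$. Part (ii) shows that the product $pm$ cannot be avoided when the covariates themselves are shared. Both parts concern the worst case over systems $\mathcal N$; we do not claim optimality for each individual system.

Finally, the network effect disappears if the whole network obeys an index model. Let $k_i=\sum_{j\ne i}(w_{ij}+w_{ji})$, with maximum $k_{\max}$ and average $\bar k$. With $\hat A$ as in (2), put

$$
\bar w=D^{-1}\sum_tw_t,\qquad \hat\gamma=\{\phi_r(\hat G,\hat A)-1+\bar w\}/\bar w .
$$

All these quantities are observed.

**Theorem 4.** *Let $X_1,\ldots,X_n$ be independent $N(\mu,\Sigma)$ vectors, where $p<n$ and $\Sigma$ has eigenvalues in $[\kappa^{-1},\kappa]$. Let $X_{ij}=X_i-X_j$ and $s_{ij}=1-w_{ij}$, with $w_{ij}\ge0$ and $\bar w>0$. Suppose that $W$ is conditionally independent of $(X_1,\ldots,X_n)$ given $(B_0^TX_1,\ldots,B_0^TX_n)$, where $B_0\in\mathbb R^{p\times r}$ has rank $r$. Then, for every $x>0$, with probability at least $1-4e^{-x}$,*

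$$
\hat\gamma\,\|P(\hat G,\hat A)-P_{B_0}\|\le C_\kappa\frac{k_{\max}}{\bar k}\Big(\frac{p+x}n\Big)^{1/2}.
$$

This theorem assumes neither model (4) nor any independence among the edges.

## 4. Examples

**Example 1.** The factor $\ell$ cannot be deleted from Theorem 1. Divide the nodes into $k$ equal blocks, let $b(i)$ be the block of node $i$, and set $N_i=\{b(i)\}$. Let $s_{ij}=\xi_{b(i)}$, where the $\xi_b$ are Bernoulli with mean $1/2$. Take $p=2^k$ and index the coordinates by subsets $S$ of $\{1,\ldots,k\}$. Let coordinate $S$ of $X_{ij}$ be $\epsilon_{i,S}1\{b(i)\in S\}$, with independent uniform signs $\epsilon_{i,S}$.

Assumption 1 holds with $m_{\rm cov}=1$ and $m_{\rm av}\le n/k$. The diagonal entries of $\hat G-G_{0n}$ are $k^{-1}\sum_{b\in S}(\xi_b-1/2)$, and one of them has absolute value at least $1/4$. Yet $(p+m_{\rm av})/n\to0$ if $k\to\infty$ and $2^k=o(n)$. A factor of order $k\asymp\log p$ is thus necessary for covariates this heterogeneous.

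**Example 2.** In Theorem 4, take $r=1$ and $\|B_0\|=1$. Let each node send an edge to its $k$ nearest neighbours in terms of $y_i=B_0^TX_i$. Linked nodes are at most $k$ ranks apart, so $k_{\max}\le3k$, while $\bar k=2k$.

For the same reason, the average of $(y_i-y_j)^2$ over edges is at most $2k(\max y_i-\min y_i)^2/n=O_p(k\log n/n)$. Evaluating the Rayleigh quotient at $B_0$ shows that $1-\hat\gamma$ is at most this average divided by the average over all pairs. If $k\log n=o(n)$, then $\hat\gamma\to1$ in probability, and the estimation error is $O_p\{(p/n)^{1/2}\}$. This holds even for $k=1$.

## Supplementary Material

### S1. Proof of Proposition 1

(i) The hypotheses of Zhao et al. (2022) provide the following. The $s_t$ are bounded and the $X_t$ are uniformly sub-Gaussian. On a separated matching $\mathcal I$, the $X_t$ are independent and the $s_t$ are conditionally independent given all covariates. The conditional law of $s_t$ given all covariates depends only on $X_t$. Hence, for bounded functions $h_t$,

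$$
E\prod_{t\in\mathcal I}h_t(s_t,X_t)=E\prod_{t\in\mathcal I}E\{h_t(s_t,X_t)\mid X_t\}=\prod_{t\in\mathcal I}E\,h_t(s_t,X_t).
$$

Take $\mathcal F$ trivial and $\mathcal N'=\mathcal N$.

In cases (ii) and (iii), take $\mathcal F=\sigma(\Xi)$ and $N_i'=\emptyset$, so that $m_{\rm cov}=1$. Generate each edge from its own independent uniform variable. Then $(s_{ij},X_{ij})$ is a function of $\Xi_{N_i\cup N_j}$, the variables private to nodes $i$ and $j$, and that uniform variable. This gives parts (i) and (ii) of Assumption 1. In case (ii), the conditional law of $X_t$ is the law of $X_{12}$. Taking this law as $Q$ and using $e^y\ge1+y^2/2$ for $y\ge0$ gives (5) with $L=1$.

In case (iii), write $X_t=\mu+\eta$, where $\mu=\mu_i-\mu_j$ and $\eta=\epsilon_i-\epsilon_j$. Choose $K_0$ such that $\|\mu\|\le K_0$ and $E\exp\{(v^T\eta)^2/K_0^2\}\le2$ for unit $v$. Assumption 1(iii) holds with $K=3K_0$, since $(2e)^{2/9}<2$. Expanding the quadratic form into three terms gives

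$$
E\{(X_t^TFX_t)^2\mid\mathcal F\}\le15K_0^4\|F\|^2+3E(\eta^TF\eta)^2 .
$$

Let $Q$ be the equal mixture of the law of $\eta$ and $N(0,K_0^2I_p)$. It satisfies the fourth-moment bound in (5), and

$$
\int(x^TFx)^2\,dQ\ge\tfrac12E(\eta^TF\eta)^2+K_0^4\|F\|_F^2 .
$$

Thus $L=15$ is admissible. ∎

### S2. Four lemmas

The unit sphere of $\mathbb R^p$ has a subset $\mathcal V$ of at most $9^p$ points such that $\|S\|\le2\max_{v\in\mathcal V}|v^TSv|$ for every symmetric $S$ (Vershynin, 2018, §§4.2 and 4.4). The first lemma is the usual consequence.

**Lemma 1.** *Let $S$ be a random symmetric $p\times p$ matrix. Suppose that $E\exp(zv^TSv)\le\exp(z^2\sigma^2)$ whenever $\|v\|=1$ and $|z|b\le1$. Then, with probability at least $1-e^{-x}$,*

$$
\|S\|\le C\{\sigma(p+x)^{1/2}+b(p+x)\}.
$$

*Moreover, $E\|S\|\le C(\sigma p^{1/2}+bp)$.*

*Proof.* Chernoff's bound with $z=\min(y^{1/2}/\sigma,1/b)$ gives ${\rm pr}(|v^TSv|>2\sigma y^{1/2}+by)\le2e^{-y}$. Take $y=3p+x$ and sum over $\mathcal V$. Integrating over $x$ gives the bound on the mean. ∎

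In Lemmas 2 and 3, Assumption 1 holds with $c_0=K=1$. Put $q=p\,m_{\rm cov}$ and $M_t=E(Z_t\mid\mathcal F)$, and note that $\|M_t\|\le1$. For $t\in\mathcal H\subset\mathcal D$, let $\Delta_t(\mathcal H)$ be the number of pairs in $\mathcal H$ that share a node with $t$, including $t$ itself.

Both proofs write a dependent sum as an average of independent sums, following Hoeffding (1963) and Janson (2004). The random ordering used to select the summands is that of the Caro–Wei bound; see Alon & Spencer (2016).

**Lemma 2.** *For every nonrandom $\mathcal H\subset\mathcal D$,*

$$
E\Big\|\sum_{t\in\mathcal H}(Z_t-M_t)\Big\|\le C\Big[\Big\{q\sum_{t\in\mathcal H}\Delta_t(\mathcal H)\Big\}^{1/2}+q\max_{t\in\mathcal H}\Delta_t(\mathcal H)\Big].
$$

*Proof.* For a unit vector $v$, the variable $Y=v^TZ_tv$ satisfies $E(e^{|Y|}\mid\mathcal F)\le2$. For $|z|\le1$ we have $e^{zY}\le1+zY+z^2(e^{|Y|}-1)$. Therefore

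$$
E[\exp\{zv^T(Z_t-M_t)v\}\mid\mathcal F]\le e^{z^2}.
$$

Let $\mathcal I$ be a matching, with real weights $a_t$. Partition it into at most $m_{\rm cov}$ parts that are $\mathcal N'$-separated. Apply Lemma 1 to each part conditionally on $\mathcal F$, and add the bounds using the Cauchy–Schwarz inequality. This gives

$$
E\Big\|\sum_{t\in\mathcal I}a_t(Z_t-M_t)\Big\|\le C\Big\{\Big(q\sum_{t\in\mathcal I}a_t^2\Big)^{1/2}+q\max_{t\in\mathcal I}|a_t|\Big\}. \tag{6}
$$

Now order $\mathcal H$ uniformly at random, independently of the data. Let $\mathcal I$ consist of the pairs that precede every other pair with which they share a node. Then $\mathcal I$ is a matching, and ${\rm pr}(t\in\mathcal I)=1/\Delta_t$, where $\Delta_t=\Delta_t(\mathcal H)$. Hence

$$
\sum_{t\in\mathcal H}(Z_t-M_t)=E_{\mathcal I}\sum_{t\in\mathcal I}\Delta_t(Z_t-M_t),\qquad E_{\mathcal I}\sum_{t\in\mathcal I}\Delta_t^2=\sum_{t\in\mathcal H}\Delta_t .
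$$

The result follows from (6) and Jensen's inequality. ∎

**Lemma 3.** *We have $E\|D^{-1}\sum_t(M_t-EM_t)\|\le C(\ell m_{\rm av}/n)^{1/2}$.*

*Proof.* We first show that, for an $\mathcal N$-separated matching $\mathcal I$ and real weights $a_t$, the matrix $S=\sum_{t\in\mathcal I}a_t(M_t-EM_t)$ satisfies

$$
E\|S\|\le C\Big(\ell\sum_{t\in\mathcal I}a_t^2\Big)^{1/2}. \tag{7}
$$

Suppose that $L<\infty$. Choose quadratic forms $h_1,\ldots,h_J$ that are an orthonormal basis of the space of quadratic forms in $L^2(Q)$. Let $y_t\in\mathbb R^J$ have coordinates $E\{s_th_k(X_t)\mid\mathcal F\}$. For any $b\in\mathbb R^J$, Jensen's inequality and (5) give

$$
(b^Ty_t)^2\le E\Big[\Big\{\sum_kb_kh_k(X_t)\Big\}^2\,\Big|\,\mathcal F\Big]\le L\|b\|^2 .
$$

Thus $\|y_t\|^2\le L$.

For a unit vector $v$, let $b(v)$ be the coefficient vector of the form $(v^Tx)^2$. Then $\|b(v)\|^2\le2$. By (5), a form that vanishes in $L^2(Q)$ vanishes at $X_t$ almost surely, so $v^TM_tv=b(v)^Ty_t$. Consequently

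$$
\|S\|\le2^{1/2}\Big\|\sum_{t\in\mathcal I}a_t(y_t-Ey_t)\Big\|.
$$

The $y_t$, $t\in\mathcal I$, are independent by Assumption 1(ii). The variance calculation familiar for linear function classes (Bartlett & Mendelson, 2002) now gives $E\|S\|^2\le2L\sum a_t^2$.

For any $L$, we can instead use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent centred symmetric $p\times p$ matrices with $\|Y_k\|\le b_k$, it gives

$$
{\rm pr}\Big(\Big\|\sum_k Y_k\Big\|\ge x\Big)\le2p\exp\Big\{-x^2\Big/\Big(8\sum_k b_k^2\Big)\Big\}.
$$

Since $\|M_t-EM_t\|\le2$, integration yields $E\|S\|\le C\{(1+\log p)\sum a_t^2\}^{1/2}$. The two bounds prove (7).

Next let $\mathcal I$ be a random $\mathcal N$-separated matching, independent of the data, with $\pi_t={\rm pr}(t\in\mathcal I)>0$. Taking $a_t=1/\pi_t$ in (7) and averaging as in Lemma 2, we obtain

$$
E\Big\|D^{-1}\sum_t(M_t-EM_t)\Big\|\le C\Big(\ell D^{-2}\sum_t\pi_t^{-1}\Big)^{1/2}. \tag{8}
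$$

We use two choices of $\mathcal I$. For the first, draw a uniform matching of $\lfloor n/2\rfloor$ ordered pairs. Partition it into $m_{\rm net}$ separated parts, some possibly empty, and select a part uniformly. Then $\pi_t=\lfloor n/2\rfloor/(Dm_{\rm net})$, so $D^{-2}\sum\pi_t^{-1}\le3m_{\rm net}/n$.

For the second, order $\mathcal D$ uniformly at random. Retain $t$ if it precedes every other pair $t'$ for which $\{t,t'\}$ is not a separated matching. For $t=(i,j)$, each such pair, and $t$ itself, contains one of at most $d_i+d_j$ nodes. Thus $\pi_t^{-1}\le2(n-1)(d_i+d_j)$, and $D^{-2}\sum\pi_t^{-1}\le4\bar d/n$. Use the better choice in (8). ∎

**Lemma 4.** *Let $T,\hat T,A,\hat A$ be symmetric. If $A$ has eigenvalues in $[\kappa^{-1},\kappa]$ and $g={\rm gap}(T,A)>0$, then*

$$
\|P(\hat T,\hat A)-P(T,A)\|\le C_\kappa\eta/g,\qquad \eta=\|\hat T-T\|+\|T\|\,\|\hat A-A\| .
$$

*Proof.* Since $g\le2\kappa\|T\|$, we have $\|\hat A-A\|\le2\kappa\eta/g$. The left side of the claim is at most one, so we may assume that $\|\hat A-A\|\le1/(2\kappa)$. The formula $A^{-1/2}=(2/\pi)\int_0^\infty(A+z^2I_p)^{-1}dz$ then gives $\|\hat A^{-1/2}-A^{-1/2}\|\le C_\kappa\|\hat A-A\|$. It follows that

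$$
\|\hat A^{-1/2}\hat T\hat A^{-1/2}-A^{-1/2}TA^{-1/2}\|\le C_\kappa\eta .
$$

By Weyl's inequality and the $\sin\theta$ theorem of Davis & Kahan (1970), a symmetric perturbation of norm $a$ changes the projection onto the leading $r$ eigenvectors by at most $2a/g$. Hence the eigenvector matrices $\hat\Psi$ and $\Psi$ satisfy $\|P_{\hat\Psi}-P_\Psi\|\le C_\kappa\eta/g$.

A unit vector in the range of $P(\hat T,\hat A)$ has the form $\hat A^{-1/2}y$, with $y=P_{\hat\Psi}y$ and $\|y\|\le C_\kappa$. It lies within $C_\kappa\eta/g$ of $A^{-1/2}P_\Psi y$, which belongs to the range of $P(T,A)$. For subspaces of equal dimension, the largest distance from a unit vector of one to the other equals the norm of the difference of their projections. ∎

### S3. Proof of Theorem 1

By scaling, it suffices to bound $E\|\hat G-G_{0n}\|$ when $c_0=K=1$. Write

$$
\hat G-G_{0n}=D^{-1}\sum_t(Z_t-M_t)+D^{-1}\sum_t(M_t-EM_t).
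$$

Since $\Delta_t(\mathcal D)\le4(n-1)$, Lemma 2 bounds the expected norm of the first term by $C\{(q/n)^{1/2}+q/n\}$. Lemma 3 bounds the second. This proves (i).

Part (ii) follows from Weyl's inequality and the bound $\min_\pm\|\hat v_k\pm v_k\|\le2^{3/2}\|\hat G-G_0\|/g_k$ of Yu et al. (2015, Corollary 1). Part (iii) follows from (i) and Lemma 4. ∎

### S4. Proof of Theorem 2

Put $\alpha=1+n\rho$ and $\varepsilon=(q/n_\rho+\ell m_{\rm av}/n)^{1/2}$. Then

$$
\alpha n_\rho/2\le D\rho\le\alpha n_\rho=n^2\rho .
$$

Theorem 1 with $s_t=1$ gives $E\|\hat A-A\|\le C_\kappa\varepsilon$. Also, $\|R/\rho\|\le\kappa$ and ${\rm gap}(-R/\rho,A)\ge\gamma$. By (3), its analogue for $\tilde G$, and Lemma 4, it remains to bound $E\|\hat R-R\|/\rho$ and $E\|\tilde R-R\|/\rho$. For this we may take $K=1$, at the cost of a factor $\kappa$.

(i) Let $Y_t=u_tX_tX_t^T$, $M_t=E(Y_t\mid\mathcal F)$ and $\mathcal H=\{t:\chi_t=1\}$. Then $D(\hat R-R)=S_1+S_2+S_3$, where

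$$
S_1=\sum_{t\in\mathcal H}(Y_t-M_t),\qquad S_2=\sum_t(\chi_t-\rho)M_t,\qquad S_3=\rho\sum_t(M_t-EM_t).
$$

Lemma 3 gives $E\|S_3\|\le CD\rho\varepsilon$.

For $|z|\le1$ we have $E\exp\{z(\chi_t-\rho)\}\le\exp(\rho z^2)$. Condition on $\mathcal F$ and apply Lemma 1 separately to the terms of $S_2$ with $i<j$ and with $i>j$. This gives

$$
E\|S_2\|\le C\{(pD\rho)^{1/2}+p\}\le CD\rho\varepsilon .
$$

For $S_1$, write $\Delta_t=\Delta_t(\mathcal H)$. Given $\chi_t=1$, it is at most $2$ plus a sum of $2(n-2)$ independent variables $V\in[0,2]$, each with mean $2\rho$. By convexity, $Ee^V\le1+\rho(e^2-1)$. Hence

$$
E(e^{\Delta_t}\mid\chi_t=1)\le e^{13\alpha}. \tag{9}
$$

With an empty maximum read as zero, Jensen's inequality and $n_\rho\ge1$ give

$$
E\sum_{t\in\mathcal H}\Delta_t\le13\alpha D\rho,\qquad E\max_{t\in\mathcal H}\Delta_t\le\log(1+D\rho e^{13\alpha})\le14\alpha+\log n_\rho . \tag{10}
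$$

The set $\mathcal H$ is independent of the $(Y_t,M_t)$, so Lemma 2 applies conditionally on it. Thus

$$
\frac{E\|S_1\|}{D\rho}\le C\Big\{\Big(\frac q{n_\rho}\Big)^{1/2}+\frac q{n_\rho}+\frac{q\log n_\rho}{n^2\rho}\Big\}.
$$

Since $q\le n_\rho$, this proves (i).

(ii) Now $q=p$. Let $\mathcal H_0=\{t\in\mathcal H:\Delta_t\le\tau\}$ and $\mathcal H_1=\mathcal H\setminus\mathcal H_0$. Both sets depend only on the $\chi_t$. By (9) and Markov's inequality,

$$
E|\mathcal H_1|\le D\rho\,e^{13\alpha-\tau}\le\alpha e^{-\alpha}p\le p .
$$

No pair in $\mathcal H_0$ contains a heavy node. With $\mathcal J=\{t\in\mathcal H_1:\tilde w_t>0\}$, we therefore have

$$
D(\tilde R-R)=\sum_{t\in\mathcal H_0}(Y_t-M_t)-\sum_{t\in\mathcal H_1}M_t+\sum_{t\in\mathcal J}Y_t+S_2+S_3 . \tag{11}
$$

On $\mathcal H_0$ we have $\Delta_t(\mathcal H_0)\le\Delta_t\le\tau$. By Lemma 2 and (10), the first sum in (11) has expected norm at most $C\{(p\alpha D\rho)^{1/2}+p\tau\}$. The second has expected norm at most $p$.

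The set $\mathcal J$ depends on the covariates, so the third sum needs a uniform bound. Let $\Gamma$ be the maximum of $\sum_{t\in\mathcal I}(v^TX_t)^2$ over $v\in\mathcal V$ and all matchings $\mathcal I\subset\mathcal H_1$. Since $m_{\rm cov}=1$, every matching is $\mathcal N'$-separated. Each of these sums therefore has exponential moment at most $2^{|\mathcal H_1|}$, given $\mathcal H$. There are at most $9^p2^{|\mathcal H_1|}$ sums, so

$$
E(e^\Gamma\mid\mathcal H)\le9^p4^{|\mathcal H_1|},\qquad E\Gamma\le p\log9+E|\mathcal H_1|\log4\le Cp .
$$

Each node belongs to at most $\tau$ pairs of $\mathcal J$, so greedy colouring partitions $\mathcal J$ into at most $2\tau$ matchings. As $0\le u_t\le1$, the third sum has norm at most $4\tau\Gamma$, and expected norm at most $Cp\tau$.

Finally,

$$
\frac{p\tau}{D\rho}\le\frac{2p}{n_\rho}\{14+\log(n_\rho/p)\}\le C\Big(\frac p{n_\rho}\Big)^{1/2}.
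$$

Substitution in (11) gives $E\|\tilde R-R\|\le C\rho\varepsilon$. ∎

### S5. Proof of Theorem 3

*Upper bounds.* For $\mathcal P$, use Proposition 1(ii) and Theorem 2(ii). If $p>n_\rho$, the trivial bound of one suffices.

For $\mathcal P'$, Assumption 2 holds with $\mathcal F$ trivial and $m_{\rm cov}\le2m-1$. Here $A=2\pi_0I_p$, where $\pi_0\ge1/2$ is the proportion of pairs joining different blocks. Since $n\rho\ge\log n$, we have $n_\rho\ge n/3$. Use Theorem 2(i) with $\ell m_{\rm av}\le pm$, or the trivial bound if $q>n_\rho$.

*A family of models.* Divide the nodes into $J=\lceil n/m\rceil\le2n/m$ blocks of size at most $m$. Let $b(i)$ be the block of $i$, and set $N_i=\{b(i)\}$. By transforming the latent variables, we may take the $\zeta_i$ standard normal and obtain from the $\xi_b$ independent signs $\omega_b\in\{-1,1\}$ with any common mean $\mu\in[-1,1]$.

For $\beta\perp\mathbf e_1$ with $\|\beta\|\le1$, put $U_{ij}=\mathbf e_1^TX_{ij}$ and

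$$
\frac{\theta_{ij}}\rho=\frac12+\frac{e\gamma}2\cos U_{ij}-\frac{\omega_{b(i)}+\omega_{b(j)}}{16}\,\sin(U_{ij})\sin(\beta^TX_{ij}+\zeta_i-\zeta_j). \tag{12}
$$

This is symmetric in $i$ and $j$. It lies in $[1/4,3/4]$ because $\gamma\le1/11$.

For $X\sim N(0,2I_p)$, differentiating the characteristic function gives

$$
E\{\cos(z^TX)XX^T\}=e^{-\|z\|^2}(2I_p-4zz^T).
$$

Using this at $z=\mathbf e_1\pm\beta$, we get

$$
E\{\sin(\mathbf e_1^TX)\sin(\beta^TX)XX^T\}=4e^{-1-\|\beta\|^2}(\mathbf e_1\beta^T+\beta\mathbf e_1^T).
$$

Averaging the last sine in (12) over $\zeta_i-\zeta_j$ replaces it by $e^{-1}\sin(\beta^TX_{ij})$. Since $A=2I_p$, it follows that

$$
A^{-1/2}G_{0n}A^{-1/2}=\{1-\rho(1+\gamma)/2\}I_p+\rho(\gamma\mathbf e_1\mathbf e_1^T+\mathbf e_1y^T+y\mathbf e_1^T), \tag{13}
$$

where $y=\mu e^{-2-\|\beta\|^2}\beta/4$.

The matrix in the last parentheses has eigenvalues $\{\gamma\pm(\gamma^2+4\|y\|^2)^{1/2}\}/2$, and any others are zero. The gap is thus at least $\gamma\rho$, and the model belongs to $\mathcal P$. Its leading projection $P$ satisfies

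$$
(I_p-\mathbf e_1\mathbf e_1^T)P\mathbf e_1=y/(\gamma^2+4\|y\|^2)^{1/2}. \tag{14}
$$

*Reduction to testing.* We use Assouad's method; see Tsybakov (2009, Ch. 2). Suppose that a subfamily indexed by $\sigma\in\{-1,1\}^k$ has $y=ak^{-1/2}\sum_{l=1}^k\sigma_l\mathbf e_{l+1}$. Suppose also that models differing in one sign have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $\hat P$, estimate $\sigma_l$ by the sign of $\hat P_{l+1,1}$, and let $H$ be the number of errors. With $a'=a/(\gamma^2+4a^2)^{1/2}$, equation (14) gives

$$
\|\hat P-P\|\ge a'(H/k)^{1/2}\ge a'H/k .
$$

Under the uniform prior on $\sigma$, each sign is wrong with probability at least $1/4$. The minimax risk is therefore at least

$$
a'/4\ge c\min(1,a/\gamma). \tag{15}
$$

Below we use the bound $(x-x')^2/\{x'(1-x')\}$ on the divergence between Bernoulli laws with means $x$ and $x'$.

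*The terms $p/n$ and $p/(n^2\rho)$.* Take $\mu=1$, $k=p-1$ and $\beta=hk^{-1/2}\sum_l\sigma_l\mathbf e_{l+1}$, with $h\le1$. Then $a\ge h/(4e^3)$. Neighbouring parameters satisfy $\|\beta-\beta'\|^2=4h^2/k$.

We bound the divergence in two ways. First, given the $X_i$ and the variables $\beta^TX_i+\zeta_i$, the law of $W$ does not depend on $\beta$. By data processing, the divergence is at most $n\|\beta-\beta'\|^2/2$.

Second, condition on the $X_i$ and $\zeta_i$. The edge probabilities satisfy

$$
|\theta_{ij}-\theta_{ij}'|\le\rho|(\beta-\beta')^TX_{ij}|/8,\qquad \theta_{ij}'(1-\theta_{ij}')\ge\rho/16 .
$$

Summing over unordered pairs and taking expectations bounds the divergence by $n^2\rho\|\beta-\beta'\|^2/4$.

With $\nu=\min(n,n^2\rho)$, the divergence is thus at most $2\nu h^2/k$. Choose $h=\min\{1,(k/\nu)^{1/2}/2\}$. Then (15) gives

$$
\mathcal R(\mathcal P)\ge c\min\{1,\gamma^{-1}(p/\nu)^{1/2}\}. \tag{16}
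$$

*The term $m/n$.* Take $k=1$, $\beta=\mathbf e_2$ and $\mu=\sigma h$, with $h=(m/n)^{1/2}/5$. Then $a=h/(4e^3)$. Given the signs $\omega_b$, the law of the data does not depend on $\sigma$. The divergence is therefore at most $4Jh^2/(1-h^2)<1/2$. By (15),

$$
\mathcal R(\mathcal P)\ge c\min\{1,\gamma^{-1}(m/n)^{1/2}\}.
$$

Together with (16), this proves part (i).

*Shared covariates.* In the construction leading to (16), give all members of a block the same covariate vector. Replace $\zeta_i$ in (12) by a standard normal function of $\xi_{b(i)}$. Pairs within a block have $X_{ij}=0$, so $A$ and $G_{0n}$ are both multiplied by $\pi_0$ and (13) is unchanged. The first divergence bound becomes $J\|\beta-\beta'\|^2/2$. Hence (16) holds for $\mathcal P'$ with $\nu=J\le2n/m$, which proves part (ii). ∎

### S6. Proof of Theorem 4

We split the covariates into their index part and an independent Gaussian remainder, as is customary for index models (e.g., Plan & Vershynin, 2016).

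Put $\varepsilon=\{(p+x)/n\}^{1/2}$. Since $\hat R$ is positive semidefinite, $\hat\gamma\le1$. We may therefore assume that $\varepsilon$ is smaller than a suitable absolute constant.

Replacing $X_i$ by $\Sigma^{-1/2}(X_i-\mu)$ multiplies the estimated and target subspaces by $\Sigma^{1/2}$, and changes their distance by a factor of at most $\kappa$. After a rotation, we may thus assume that the $n\times p$ covariate matrix $\mathbb X=(U,V)$ is standard Gaussian and that $P_0=P_{B_0}$ projects onto the $r$ coordinates in $U$. The hypothesis on $W$ makes $V$ independent of $(U,W)$.

Set $w_{ii}=0$ and define

$$
\Lambda={\rm diag}(k_1,\ldots,k_n)-W-W^T,\qquad \Lambda_0=2(nI_n-\mathbf 1\mathbf 1^T),\qquad F=\bar w\Lambda_0-\Lambda .
$$

Then $D\hat R=\mathbb X^T\Lambda\mathbb X$ and $D\hat A=\mathbb X^T\Lambda_0\mathbb X$. Both $\Lambda$ and $\bar w\Lambda_0$ are positive semidefinite, with trace $n\bar k=2D\bar w$ and norm at most $2k_{\max}$. Hence ${\rm tr}(F)=0$, $\|F\|\le2k_{\max}$ and

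$$
T:=\hat G-(1-\bar w)\hat A=D^{-1}\mathbb X^TF\mathbb X .
$$

Let $\Gamma$ be a standard Gaussian matrix with $n$ rows and at most $p$ columns, and let $M$ be a fixed symmetric matrix. A standard normal variable $g$ satisfies $E\exp\{z(g^2-1)\}\le\exp(2z^2)$ for $|z|\le1/4$. Diagonalizing $M$ and applying Lemma 1 shows that, with probability at least $1-e^{-x}$,

$$
\|\Gamma^TM\Gamma-{\rm tr}(M)I\|\le Cn\varepsilon\|M\|.
$$

Apply this to $(\mathbb X,\Lambda_0)$, to $(U,I_n)$ and, conditionally on $(U,W)$, to $(V,F)$. With probability at least $1-3e^{-x}$,

$$
\|\hat A-2I_p\|\le C\varepsilon\le1,\qquad \|U\|\le Cn^{1/2},\qquad \|V^TFV\|\le Cn\varepsilon k_{\max}.
$$

Next let $S$ be the symmetric $p\times p$ matrix with zero diagonal blocks and lower off-diagonal block $V^TFU$. Given $(U,W)$, for each unit $v$ the variable $v^TSv$ is centred normal with variance at most $\|FU\|^2$. Lemma 1 with $b=0$ gives $\|V^TFU\|\le C(p+x)^{1/2}\|FU\|$ with probability at least $1-e^{-x}$. On the intersection of the four events,

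$$
\|(I_p-P_0)T\|\le D^{-1}(\|V^TFU\|+\|V^TFV\|)\le C\bar w\,\varepsilon\,k_{\max}/\bar k . \tag{17}
$$

The claim is trivial if $\hat\gamma\le0$. Otherwise, let $\hat B$ contain the leading $r$ generalized eigenvectors, normalized by $\hat B^T\hat A\hat B=I_r$. Its singular values lie in $[3^{-1/2},1]$. Also $T\hat B=\hat A\hat B\Phi$, where $\Phi$ is diagonal with entries at least $\bar w\hat\gamma$. Therefore

$$
2(I_p-P_0)\hat B=(I_p-P_0)T\hat B\Phi^{-1}-(I_p-P_0)(\hat A-2I_p)\hat B .
$$

By (17),

$$
\|P_{\hat B}-P_0\|\le3^{1/2}\|(I_p-P_0)\hat B\|\le C\varepsilon\Big(\frac{k_{\max}}{\bar k\hat\gamma}+1\Big).
$$

Multiplying by $\hat\gamma$ and using $\hat\gamma\le1\le k_{\max}/\bar k$ completes the proof. ∎

## References

Alon, N. & Spencer, J. H. (2016). *The Probabilistic Method*. Hoboken: Wiley, 4th ed.

Bartlett, P. L. & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.* **3**, 463–82.

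Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* **63**, 573–80.

Chen, X. & Kato, K. (2019). Randomized incomplete U-statistics in high dimensions. *Ann. Statist.* **47**, 3127–56.

Davis, C. & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Feige, U. & Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Struct. Algor.* **27**, 251–75.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Struct. Algor.* **24**, 234–48.

Le, C. M., Levina, E. & Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Struct. Algor.* **51**, 538–61.

Li, B., Zha, H. & Chiaromonte, F. (2005). Contour regression: A general approach to dimension reduction. *Ann. Statist.* **33**, 1580–616.

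Maurer, A., Pontil, M. & Romera-Paredes, B. (2016). The benefit of multitask representation learning. *J. Mach. Learn. Res.* **17**(81), 1–32.

Plan, Y. & Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Info. Theory* **62**, 1528–37.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Wang, Y., Guo, Z.-C. & Ramon, J. (2017). Learning from networked examples. *arXiv*: 1405.2600.

Wang, Z., Zheng, S. & Zhao, J. (to appear). Nonlinear analysis of nodal covariates in network: Dimension reduction and clustering. *Statist. Sinica*, DOI: 10.5705/ss.202025.0362.

Yu, Y., Wang, T. & Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–23.

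Zhang, R.-R. & Amini, M.-R. (2022). Generalization bounds for learning under graph-dependence: A survey. *arXiv*: 2203.13534.

Zhao, B., Wang, W., Zhu, D., Liu, Z., Wang, D., Zhang, Z., Zhou, J. & Kolar, M. (2024). Personalized binomial DAGs learning with network structured covariates. *arXiv*: 2406.06829.

Zhao, J., Liu, X., Wang, H. & Leng, C. (2022). Dimension reduction for covariates in network data. *Biometrika* **109**, 85–102.
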